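# Near-Optimal Round–Communication Trade-offs for Exact Federated Tree Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated random forests such as FedForest grow their trees one level at a time. With $q$ candidate splits per node, a tree of depth $M$ takes $\Theta(M)$ rounds and about $2^Mq$ summaries per client. We determine how far the number of rounds can be reduced when the candidates are fixed in advance and the centralized tree must be reproduced exactly. For a constant factor more communication, $O(\log q\cdot\log(1+M/\log q))$ rounds suffice.

More generally, for $K\ge2$ clients, $q\ge8$ and every $r\le M$, the worst-case cost of one tree in $r$ rounds is
$$K\cdot\min_{0=\ell_0\le\dots\le\ell_r=M}\ \max_i\ 2^{\ell_i}q^{\ell_i-\ell_{i-1}}$$
bits, up to factors polynomial in $M$ and logarithmic in $q$ and the sample size. For fixed depth, exact CART on $d$ binary features therefore costs $\tilde\Theta(Kd^{\lceil M/r\rceil})$ bits. The lower bound applies to arbitrary randomized protocols under outcome shift. For a suitable candidate rule and sufficiently many clients, it also holds when all records are identically distributed.

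## 1 Introduction

Random Forests (Breiman, 2001) average greedy CART trees (Breiman et al., 1984). In horizontal federated learning, the training records stay with $K$ clients, who communicate with a server in synchronized rounds. Each round waits for the slowest client, so the number of rounds matters alongside the number of bits.

Khellaf et al. (2026) introduced FedForest, which evaluates pooled impurity gains exactly from additive client summaries. Batching the nodes of each level brings its number of rounds down to $O(M)$ for depth $M$. This may look unavoidable, since a node is defined only after its parent has been split. However, the last levels carry almost all the traffic. The spare capacity of the early rounds can be spent on nodes that may never exist. We ask how much this saves, and whether any protocol saves more.

**Related work.** Level-wise growth is standard for large or distributed datasets (Mehta et al., 1996; Guillame-Bert and Teytaud, 2018). BOAT (Gehrke et al., 1999) builds several levels per scan by guessing them from a subsample, and repairs wrong guesses. Precomputing counts for many possible nodes is also an old idea (Moore and Lee, 1998). Recent streaming lower bounds concern a single split (Ta and Vu, 2026). We know of no earlier trade-off between rounds and communication for a whole greedy tree.

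Our lower bounds descend from pointer jumping (Nisan and Wigderson, 1993). The two-client construction hides pointers in set intersections, as Assadi et al. (2019) do. It also uses the conditioning of Bar-Yossef et al. (2004) and a round-by-round comparison in the spirit of Jain et al. (2003).

For identically distributed data, the case $M=1$ is essentially the problem of finding one biased coordinate (Shamir, 2014; Braverman et al., 2016). Dagan and Feldman (2020) and Acharya et al. (2022) separate noninteractive from interactive estimation. Here we need a tight bound for every number of rounds. The exponent we obtain has the same form as in batched bandits (Perchet et al., 2016).

**Our contributions.** First, we show that **the number of rounds can be made logarithmic in the depth** for a constant factor more communication. For candidates fixed in advance, the tree is unchanged (Theorem 3.1). For node-wise quantile candidates on features without ties, a variant keeps exact evaluation and rank accuracy of order $1/B$ (Proposition 3.3).

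Next, we prove **a matching lower bound for every number of rounds** (Theorem 4.1). It holds under outcome shift for any $K\ge2$, with a sample size polynomial in the bound. It is tight in the worst case over candidate rules. It also covers ordinary CART and feature subsampling, with the number of candidates reduced by a factor $O(M\log 2M)$.

Finally, we show that **homogeneity does not improve the worst case** when there are enough clients (Theorem 4.2). This result uses a rule that offers different features at different nodes.

## 2 Problem Setting and Background

Client $k\in[K]$ holds $m$ i.i.d. records $(X,Y)$ from a distribution $P_k$, and $n=Km$. The tree is grown either on the pooled sample or on a client-stratified bootstrap of it. All results cover both options. The letter $C$ denotes absolute constants.

### 2.1 Centralized Split Selection

A *public candidate rule* lists at most $q\ge2$ splits at each node. The list depends only on the splits leading to the node and on a shared random seed. The *potential nodes* are those reachable from the root through listed splits. The *centralized tree* takes the candidate with the largest pooled impurity reduction at each node, down to depth $M$, with a fixed tie-breaking rule. We write $\lambda=\log_2q$.

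A fixed grid of thresholds is one example. Another is *Breiman's rule* on $d$ binary features, which lists a uniformly random set of $p$ features at each node. For $p=d$ it gives CART. On binary features, FedForest computes exactly this centralized tree.

For variance, Gini and entropy, a gain is determined by additive summaries of the node and its left child (Khellaf et al., 2026). These are class counts in classification, and the count, sum and sum of squares of the outcomes in regression. Our lower bounds use Gini impurity with features and labels in $\{\pm1\}$. A summary then has $O(\log n)$ bits, and the gain of a feature $x$ at a node $\nu$ is
$$\Delta I=\frac{\operatorname{Cov}(x,Y\mid\nu)^2}{2\operatorname{Var}(x\mid\nu)}.\tag{1}$$

### 2.2 Heterogeneity Scenarios and Protocols

**Assumption 2.1 (Homogeneous).** $P_1=\dots=P_K$.

**Assumption 2.2 (Outcome shift).** The law of $X$ is the same under every $P_k$.

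In a *round*, the server broadcasts and the clients reply simultaneously with arbitrary self-delimiting messages. Public and private randomness are allowed. The *cost* is the worst-case total number of uploaded bits, so the lower bounds hold even with free broadcasts.

A protocol is *correct under an assumption* if, for all $(P_k)$ satisfying it, the server outputs the centralized tree with probability at least $2/3$. This probability includes the sampling, the bootstrap and the feature draws.

## 3 Growing Several Levels per Round

A *schedule* is a sequence of integers $0=\ell_0\le\dots\le\ell_r=M$.

**Algorithm 1 (Lookahead).** For $i=1,\dots,r$:

1. **Server:** broadcasts the new splits, so that all clients know the nodes of depth $\ell_{i-1}$.
2. **Clients (parallel):** consider these nodes and all their potential descendants of depth less than $\ell_i$. They send the left-child summary of every candidate at each of them. The first message also contains the root summary.
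3. **Server:** adds the summaries and grows the tree to depth $\ell_i$.

Rounds with $\ell_i=\ell_{i-1}$ are skipped. The quantity governing the cost is
$$\Gamma_r(q)=\min_{\text{schedules}}\ \max_{1\le i\le r}\ 2^{\ell_i}q^{\ell_i-\ell_{i-1}}.$$

**Theorem 3.1 (Exact growth with lookahead).** For every public candidate rule and every dataset, Algorithm 1 returns the centralized tree.

(a) For every $r$, some $r$-round schedule uses at most $r\,\Gamma_r(q)$ summaries per client.

(b) Some schedule uses at most $5q2^M$ summaries per client and at most $4(1+\lambda)\ln\big(1+\frac{M}{2+2\lambda}\big)$ rounds.

Level-wise growth uses $q(2^M-1)$ summaries on a full tree. For $q=4$ and $M=20$, the schedule $(0,7,12,15,17,18,19,20)$ takes 7 rounds instead of 20 and uploads less than 2.4 times as much. All trees of a forest can share the same rounds. The price is more computation at the clients.

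**Proposition 3.2 (Shape of the trade-off).** With $\beta=\lambda/(1+\lambda)$,
$$2^{M/(1-\beta^r)}\le\Gamma_r(q)\le q\,2^{M/(1-\beta^r)},\qquad q^{\lceil M/r\rceil}\le\Gamma_r(q)\le2^Mq^{\lceil M/r\rceil}.$$

**Node-wise quantile candidates.** On continuous features, FedForest recomputes its candidates from the data at each node, so its rule is not public. Lookahead still applies, although the thresholds need not coincide with FedForest's.

**Proposition 3.3 (Lookahead with quantile candidates).** Suppose that distinct records differ in each of the $d$ features. Let $B\ge2$ and $\lambda'=\log_2(dBM)$. With $O(2^MdB)$ scalars per client and $O(\lambda'\log(1+M/\lambda'))$ rounds, one can grow a tree with the following properties.

- At each node $\nu$, each feature has $B-1$ candidate thresholds.
- Among the $n_\nu$ distinct records in $\nu$, the $b$-th threshold has rank within $1+n_\nu/B$ of $bn_\nu/B$.
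- The best candidate is selected exactly.

These results are proved in Appendices A.1 and A.2.

## 4 Lower Bounds for Arbitrary Protocols

A protocol might compress its summaries, shortlist features, or send raw records. None of this improves substantially on Algorithm 1 in the worst case.

**Theorem 4.1 (Lower bound under outcome shift).** Let $K\ge2$, $q\ge8$, $1\le r\le M$ and $m\ge(K\Gamma_r(q))^C$. Consider either of the following rules:

(i) the deterministic rule with $q$ candidates constructed in Appendix A.6;

(ii) Breiman's rule, for any $d\ge p\ge8qM\ln(100M)$.

Every $r$-round protocol that is correct under Assumption 2.2 has cost at least
$$\frac{K\,\Gamma_r(q)}{CM^9\log(qM)}.$$

Case (i) matches the upper bound $O(rK\Gamma_r(q)\log n)$ up to the stated factors. For fixed $M$, case (ii) and Proposition 3.2 show that CART on $d$ binary features costs $\tilde\Theta(Kd^{\lceil M/r\rceil})$ bits. For shallow trees, saving even one round thus raises the cost from linear to quadratic in $d$.

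For the next result, the *fresh-feature rule* gives every potential node its own $q$ binary features. It uses at most $(2q)^M$ features in total.

**Theorem 4.2 (Lower bound for homogeneous clients).** Let $q\ge2$, $1\le r\le M$ and $\Lambda=M\ln(2q)+\ln K$. Suppose that $K\ge C\Lambda^5$ and $m\ge2^M$. For the fresh-feature rule, every $r$-round protocol that is correct under Assumption 2.1 has cost at least $K\Gamma_r(q)/(C\Lambda^9)$.

The round count of Theorem 3.1(b) is also optimal, even with a considerably larger budget.

**Corollary 4.3 (Rounds at the level-wise cost).** Fix $\alpha\ge2$. Let $q\ge8$, $2\le K\le2^{qM}$ and $m=\lceil(K(2q)^M)^C\rceil$. Consider protocols for binary labels that are correct under Assumption 2.2 and cost at most $K2^M(qM\log n)^\alpha$. In the worst case over public rules with $q$ candidates, the optimal number of rounds is
$$\Theta\big(\lambda\log(1+M/\lambda)\big).$$
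If $q\ge CM^2$, the same holds for Breiman's rule with $p=q$ and any $d\ge q$.

**Idea of the proofs.** We hide the best split of each potential node in the clients' data and follow a random branch of the tree. We cut this branch into windows, each slightly too long for lookahead within the budget.

Suppose that the first $i-1$ rounds cannot detect a resampling of the best splits in window $i$. After such a resampling, the continuation of the branch could be in too many places for the messages to say much about it. We deduce that the first $i$ rounds cannot detect a resampling in window $i+1$.

Two features make the bound tight. Consecutive windows share one level, which avoids losing a factor $q$. Errors also add across rounds, which avoids a loss exponential in $r$. The proofs are in Appendices A.3–A.8.

## 5 Conclusion

For public candidate rules, lookahead gives a nearly optimal worst-case trade-off between rounds and communication. Near FedForest's communication cost, order $M$ rounds are necessary when $M=O(\log q)$. Beyond that depth, the optimal number of rounds grows only logarithmically in $M$.

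The lower bounds concern the exact reproduction of one tree, and the hard instances have small gaps between gains. They do not exclude cheaper methods with similar prediction risk. We leave open whether the cost of $T$ trees grows linearly in $T$, and what homogeneity saves for few clients or for Breiman's rule.

## Appendix A. Proofs

We write $\mathrm{TV}$ for total variation distance and $\Pi$ for the transcript. Mutual information is measured in nats.

### A.1 Lookahead

*Proof of Theorem 3.1.* Right-child summaries follow by subtraction, so the server has every summary needed to reach depth $\ell_i$. Looking $k$ levels ahead from one node takes at most $q\sum_{u<k}(2q)^u\le(2q)^k-1$ summaries. Round $i$ therefore takes at most $2^{\ell_i}q^{\ell_i-\ell_{i-1}}$ summaries, including the root summary. This proves (a).

For (b), let $L=2+2\lambda$. When $u\ge1$ levels remain, advance by $k=1+\lfloor u/L\rfloor\le u$ levels. This takes at most $2^{M-u}(2q)^k\le2q\,2^{M-u/2}$ summaries, and the sum over $u\ge1$ is less than $5q2^M$.

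Since $k\ge\max(1,u/L)\ge(u+L)/(2L)$, each round multiplies $u+L$ by at most $e^{-1/(2L)}$. This quantity goes from $M+L$ to $L$, so there are at most $2L\ln(1+M/L)$ rounds. ∎

*Proof of Proposition 3.2.* Let $g=\log_2\Gamma_r(q)$. An optimal schedule satisfies $(1+\lambda)\ell_i-\lambda\ell_{i-1}\le g$, that is, $g-\ell_i\ge\beta(g-\ell_{i-1})$. Hence $g-M\ge\beta^rg$.

Conversely, let $g_0=M/(1-\beta^r)$ and $x_i=g_0(1-\beta^i)$. Then $(1+\lambda)x_i-\lambda x_{i-1}=g_0$, so the schedule $\ell_i=\lfloor x_i\rfloor$ gives $g\le g_0+\lambda$.

The other two bounds hold because the smallest possible largest step of a schedule is $\lceil M/r\rceil$. ∎

### A.2 Node-wise quantile candidates

*Proof of Proposition 3.3.* We first advance $k$ levels from a node $\nu_0$ in two rounds. Let $\varepsilon=(16B)^{-2k}$ and $G=\lceil4k/\varepsilon\rceil$.

**Step 1: Box counts.** We use the standard dyadic decomposition of ranges. A client with $n'$ distinct records in $\nu_0$ sends at most $G$ order statistics per feature, leaving at most $n'/G$ records in each open gap. Regard these points and gaps as bins, and arrange them in dyadic intervals with $g=O(\log G)$ scales.

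For each set of at most $k$ features, the client reports every product of dyadic intervals holding more than $\varepsilon n'/(2(2g)^k)$ records, with its count. Products on the same features at the same scales are disjoint. The message therefore has at most $A^k$ scalars, where $A=(dBM)^C$.

Consider a box constraining at most $k$ features. Dropping its partly covered gaps loses at most $2kn'/G\le\varepsilon n'/2$ records. The rest is a disjoint union of at most $(2g)^k$ products, and the unreported ones lose at most $\varepsilon n'/2$ more. The server thus has integer estimates of all pooled box counts with error at most $E=\varepsilon n_{\nu_0}$.

**Step 2: Candidates.** At each potential node $\nu$, the server takes as $b$-th candidate a threshold whose estimated left count is closest to $b/B$ times the estimated node size. Its rank is within $1+4E$ of $bn_\nu/B$. If $E<1$, the estimates are exact and the rank error is at most 1.

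Otherwise $n_{\nu_0}\ge1/\varepsilon$. Suppose that $\nu$ lies $u<k$ levels below $\nu_0$ and that $n_\nu\ge(2B)^{-u}n_{\nu_0}$. Then $n_\nu\ge16B$ and $E\le n_\nu/(16B)$. The rank error is at most $1+n_\nu/(4B)$, so each child has at least $n_\nu/(2B)$ records. By induction, the guarantee holds at all $k$ levels. A second round evaluates these candidates as in Algorithm 1.

**Step 3: Schedule.** With $u$ levels remaining, take $k=\lfloor u/(2\log_2A)\rfloor$ if this is positive, at cost $O(2^{M-u/2})$. Otherwise advance one level using $O(B)$ local order statistics per feature, at cost $O(2^{M-u}dB)$. These costs sum to $O(2^MdB)$. Each step advances at least $\max(1,u/(4\log_2A))$ levels, so the round count follows as in Appendix A.1. ∎

### A.3 The hidden-path problem

Fix $r\le M$, and put $\Gamma=\Gamma_r(q)$ and $N=\Gamma/2$.

**Windows.** Set $\ell_0=0$. For $1\le i\le r$, let $\ell_i$ be the largest $\ell\in[\ell_{i-1},M]$ with $2^\ell q^{\ell-\ell_{i-1}}<\Gamma$. The value $\ell_{i-1}$ always qualifies, and $\ell_r<M$ by the definition of $\Gamma$.

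Put $\ell_{r+1}=\ell_r$ and $W_i=\{\ell_{i-1},\dots,\ell_i\}$ for $i\le r+1$. Maximality gives
$$2^{\ell_i}q^{|W_i|}\ge N\qquad(1\le i\le r).\tag{2}$$
Fix an integer $h$ with $h\ge\ell_{i+1}-\ell_{i-1}$ for all $i\le r$. Both $h=M$ and $h=\lceil2\log_q\Gamma\rceil$ qualify.

**Paths and addresses.** A *path* consists of choices $j_0,j_1,\ldots\in[q]$ and signs $s_1,s_2,\ldots\in\{\pm1\}$. Its node at depth $t<M$ is $(j_0,s_1,\dots,j_{t-1},s_t)$. The *address* of that node keeps all signs but only the last $h$ choices:
$$a_t=(s_1,\dots,s_t;\ j_{\max(0,t-h)},\dots,j_{t-1}).$$
A *coordinate* is a pair $e=(a,j)$ consisting of an address and a choice. Let $\mathcal E$ be the set of coordinates.

The following fact is immediate from (2) and the choice of $h$.

**Fact A.1 (Spreading).** Let $i\le r$. Suppose that the signs and the choices $(j_u)_{u\in W_i}$ are independent and uniform. Then $(a_{\ell_i},j_{\ell_i})$ takes each value with probability at most $1/N$. The same holds for $a_t$ when $\ell_i<t\le\ell_{i+1}$.

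**The task.** Client $k$ receives a table $Z_k\in\{-1,0,1\}^{\mathcal E}$, drawn jointly with a path. A protocol *finds the path* if $j_{\ell_r}$ can be guessed from $\Pi$ and the signs with probability at least $0.6$.

For a given input distribution, we may fix the protocol's coins and let every client see all past messages. The inputs consistent with any transcript prefix then form a product set. If the cost is $c$, the entropy of $\Pi$ is at most $c$.

### A.4 Many clients with weak signals

Choose independent uniform *pointers* $w(a)\in[q]$. Given $w$, all $Z_{k,e}\in\{\pm1\}$ are independent. Their mean is $\rho$ if $e=(a,w(a))$ for some $a$, and $0$ otherwise. The path has independent uniform signs and follows $j_t=w(a_t)$.

**Proposition A.2.** If $0<\rho\le1/(8M)$, finding the path in $r$ rounds costs $c\ge N/(Cr^4M^2\rho^2)$.

The inductive step is the following lemma. It is essential that the first term on its right-hand side has coefficient one.

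**Lemma A.3 (One more round).** Let $\mu,\mu',\bar\mu$ be product laws with full support on $\{\pm1\}^{\mathcal E}$, and let $S,T\subseteq\mathcal E$ be disjoint. Suppose that:

- $\mu$ and $\mu'$ agree outside $S$, and $|\mu'/\mu-1|\le\gamma\le\frac12$;
- $\mu$ and $\bar\mu$ agree outside $S\cup T$, and $\frac12\le\mu/\bar\mu\le2$.

For a deterministic protocol, let $Q_i,Q_i',\bar Q_i$ be the laws of the first $i$ rounds when the clients' tables are i.i.d. from $\mu,\mu',\bar\mu$, respectively. Let $J=\sum_kI_{\bar\mu}(Z_{k,S};\Pi\mid Z_{k,T})$. Then
$$\mathrm{TV}(Q_i,Q'_i)\le\mathrm{TV}(Q_{i-1},\bar Q_{i-1})+16(i\gamma^2J)^{1/3}.$$

*Proof.* **Step 1: One client.** For a nonempty set $A$ of tables, let $R(A)=\mu'(A)/\mu(A)\ge\frac12$. Under $\bar\mu(\cdot\mid A)$, compare the law of $(Z_S,Z_T)$ with the product of $\bar\mu_S$ and the law of $Z_T$. Let $D(A)$ be the KL divergence of the former from the latter.

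The function $\phi=(\mu'-\mu)/\bar\mu$ depends only on $(Z_S,Z_T)$ and satisfies $|\phi|\le2\gamma$. For every value of $Z_T$, it has mean zero under $\bar\mu_S$. Pinsker's inequality gives $|\mathbb E_{\bar\mu}[\phi\mid A]|\le4\gamma\sqrt{D(A)/2}$. Since $R(A)-1=\frac{\bar\mu(A)}{\mu(A)}\mathbb E_{\bar\mu}[\phi\mid A]$, we obtain
$$(R(A)-1)^2\le32\gamma^2D(A).\tag{3}$$

**Step 2: One round.** Write $\mathsf h^2(P,P')=1-\sum\sqrt{PP'}$. Fix the first $s-1$ rounds, and let $A$ be the set of client $k$'s tables consistent with them. Its next message $y$ partitions $A$ into sets $A_y$.

Let $P(y)=\mu(A_y)/\mu(A)$, and define $P'$ and $\bar P$ likewise. Then $P'(y)/P(y)=R(A_y)/R(A)$, $\mathbb E_PR(A_y)=R(A)$ and $P\le4\bar P$. Hence
$$\mathsf h^2(P,P')\le\tfrac12\mathbb E_P(P'/P-1)^2\le2\operatorname{Var}_PR(A_y)\le8\,\mathbb E_{\bar P}(R(A_y)-1)^2.$$
Averaged over the first $s$ rounds under $\bar\mu$, the quantity $D(A_y)$ equals $I_{\bar\mu}(Z_{k,S};\Pi_{\le s}\mid Z_{k,T})$.

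Let $V$ be the sum, over $s\le i$, of $\mathsf h^2$ between the conditional laws of round $s$ under $\mu$ and $\mu'$. Within a round, the messages are conditionally independent, and $\mathsf h^2$ is subadditive on products. By (3),
$$\mathbb E_{\bar\mu}V\le x:=256\,i\gamma^2J.$$
Moreover, $V$ *depends only on the first $i-1$ rounds*. Thus, for every $v>0$,
$$Q_i(V>v)\le\mathrm{TV}(Q_{i-1},\bar Q_{i-1})+x/v.\tag{4}$$

**Step 3: Stopping.** We use a standard argument for Hellinger processes (Kabanov et al., 1986). Let $Q''$ follow the transitions of $Q'_i$ as long as the partial sum of $V$, including the current round, is at most $v$. Afterwards, let it follow the transitions of $Q_i$.

Along every transcript, the one-round affinities between $Q_i$ and $Q''$ have product at least $1-v$. The overall affinity $\sum\sqrt{Q_iQ''}$ is an average of these products, taken under the normalized geometric means of the transitions. Hence $\mathsf h^2(Q_i,Q'')\le v$ and $\mathrm{TV}(Q_i,Q'')\le\sqrt{2v}$.

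Since $Q''=Q_i'$ on $\{V\le v\}$,
$$\mathrm{TV}(Q_i,Q_i')=\sum(Q_i-Q_i')_+\le Q_i(V>v)+\sqrt{2v}.$$
Combine this with (4) and take $v=x^{2/3}$, or let $v\downarrow0$ if $x=0$. ∎

*Proof of Proposition A.2.* **Step 1: Resampling.** Let $w^i$ be $w$ with the pointers $w(a_t)$, $t\in W_i$, independently resampled. The path is not updated.

The pair consisting of $w$ and the path can be generated by drawing a uniform path and writing it into a uniform pointer table. For $w^i$, we write only the choices outside $W_i$. Consequently, given $w^i$, the signs and the choices $(j_t)_{t\in W_i}$ are independent and uniform.

Let $\varepsilon_i$ be the expected distance $\mathrm{TV}$ between the laws of the first $i$ rounds under $w$ and under $w^{i+1}$. Thus $\varepsilon_0=0$.

Apply Lemma A.3 to the laws $\mu,\mu',\bar\mu$ defined by $w,w^{i+1},w^i$. Take
$$S=\{(a_t,j_t),(a_t,w^{i+1}(a_t)):t\in W_{i+1}\},\qquad T=\{(a_t,j_t),(a_t,w^i(a_t)):t\in W_i\}\setminus S.$$
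Each of $\mu'$ and $\bar\mu$ differs from $\mu$ on at most $2M$ coordinates. The likelihood ratios therefore lie in $[(1-\rho)^{2M},(1-\rho)^{-2M}]$, and the hypotheses hold with $\gamma=4M\rho$.

**Step 2: Information.** Condition on $w^i$. Order the coordinates by depth, and within each depth put the coordinates $(a,w^i(a))$ first. Then all of $T$ precedes all of $S$. Indeed, the only possible element of $T$ at depth $\ell_i$ is $(a_{\ell_i},w^i(a_{\ell_i}))$, and the elements of $S$ at that depth have the same address.

Let $\iota_e=\sum_kI_{\bar\mu}(Z_{k,e};\Pi\mid Z_{k,<e})$, which depends only on $w^i$. Because the coordinates are independent, conditioning on more of them can only increase the information about $Z_{k,e}$. The chain rule therefore gives
$$J\le\sum_{e\in S}\iota_e,\qquad\sum_e\iota_e=\sum_kI_{\bar\mu}(Z_k;\Pi)\le c.$$
By Fact A.1, $\mathbb P(e\in S\mid w^i)\le2/N$ for every $e$. Thus $\mathbb EJ\le2c/N$.

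**Step 3: Conclusion.** The lemma and Jensen's inequality give
$$\varepsilon_i\le\varepsilon_{i-1}+16(32rM^2\rho^2c/N)^{1/3}.$$
When the tables are drawn from $w^{r+1}$, the choice $j_{\ell_r}$ is uniform given the tables and the signs. A guess then succeeds with probability $1/q\le1/2$. Finding the path requires $\varepsilon_r\ge0.1$, which proves the bound. ∎

### A.5 Two clients

**Proposition A.4.** For $q\ge8$, there is a distribution of two tables and a path with the following properties. For each $t\le\ell_r$, the choice $j_t$ uniquely maximizes $Z_{1,(a_t,j)}+Z_{2,(a_t,j)}$ over $j$. Finding the path in $r$ rounds costs $c\ge N/(CM^7)$.

*Proof.* Let $\delta=1/(6M)$, and let $\kappa(i)\in\{1,2\}$ have the parity of $i$. Both tables are zero at depths greater than $\ell_r$.

**Step 1: The distribution.** We first define a *reference law*, independently across addresses.

- Depths strictly between $\ell_{i-1}$ and $\ell_i$ are *owned* by client $\kappa(i)$. Each address there carries one variable, a uniform pointer. The owner's entries are the indicator of the pointer, and the other client's entries are zero.
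- The depths $\ell_0,\dots,\ell_r$ are *shared*. Each coordinate there carries one variable, the pair $(Z_{1,e},Z_{2,e})$. It receives a uniform *type* $k\in\{1,2\}$, meaning that client $k$ has a fair bit and the other client has 0.
- At each shared address, with probability $1-\delta$, one uniformly chosen coordinate has its type changed to $*$. This means that its two bits are independent and each equals 1 with probability $1-\delta$.

In the *actual law*, the path is uniform. The variable on the path is the pointer $j_t$ at an owned depth, and the pair $(1,1)$ at $(a_t,j_t)$ at a shared depth. The other coordinates at shared path addresses receive uniform types in $\{1,2\}$. Everything else follows the reference law. The unique-maximizer property is immediate.

In *edit $i$*, client $\kappa(i)$ sets its path bits at depths $\ell_{i-1}$ and $\ell_i$ to zero. It also replaces the path pointers between those depths by fresh uniform values.

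All distances below are conditional on the path, the off-path types and the fresh values. Given these, the two tables are independent, with or without edits. Define:

- $\varepsilon_i$ as the expected distance between the first $i$ rounds with no edit and with edit $i+1$;
- $\eta_i$ as the expected distance between the full transcripts with edit $i$ and with both edits $i$ and $i+1$.

**Step 2: One more round.** Consider the first $i-1$ rounds followed by client $\kappa(i+1)$'s message in round $i$. The probability of such a prefix is a product of one factor per client. Write $f,f'$ for this client's factor before and after edit $i+1$. Write $g,g'$ for the other client's factor before and after edit $i$. Pointwise,
$$(f-f')_+\,g\le(f-f')_+\,g'+f\,(g-g')_+.$$
Sum over prefixes and take expectations. Appending a message from a client whose input law is unchanged does not alter total variation. The left side therefore gives $\varepsilon_i$, and the last term gives $\varepsilon_{i-1}$. Thus $\varepsilon_i\le\eta_i+\varepsilon_{i-1}$.

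**Step 3: Comparison with the reference law.** Starting from edit $i$, perform edit $i+1$ one depth at a time, from the deepest upwards. There are at most $M$ steps. In all the resulting states, label the shared path coordinates with type $\kappa(i+1)$ inside $W_i$ and with type $*$ outside it.

Each state can be generated as follows. Draw from the reference law and draw uniform signs. Choose $j_u$ uniformly at the depths in $W_i$ and at depths whose pointers have been replaced. Elsewhere, follow the pointer or the position of $*$, taking $j_u=1$ if there is no $*$. Finally, condition on the shared path coordinates having their prescribed types and values, with no $*$ at the path addresses in $W_i$.

The conditioning event has probability at least
$$(\delta/4)^2\cdot\delta\cdot(1-\delta)^{3M}\ge\delta^3/32.$$
The first factor accounts for the at most two shared depths in $W_i$. The second accounts for a possible zero at depth $\ell_{i+1}$.

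**Step 4: Bounding $\eta_i$.** Consider the step at depth $t$. Let $\mathcal G$ consist of all types and all variables at other depths. Under the reference law, the variables $X_v$ at depth $t$ are independent given $\mathcal G$. Their mutual informations with $\Pi$ therefore sum to at most $c$, for every value of $\mathcal G$. Put
$$\psi(\mathcal G,v,x)=\mathrm{TV}\big(\mathcal L(\Pi\mid\mathcal G,X_v=x),\ \mathcal L(\Pi\mid\mathcal G)\big).$$

Before the conditioning in Step 3, the index $v$ of the path variable is independent of the depth-$t$ variables given $\mathcal G$. By Fact A.1, it takes each value with conditional probability at most $1/N$. Pinsker's inequality gives $\mathbb E\psi(\mathcal G,v,X_v)^2\le c/(2N)$. After the conditioning, we thus have $\mathbb E\psi\le4\sqrt{c/(\delta^3N)}$.

This bound holds in the states both before and after the step, and these states differ only in $X_v$. Convexity and the triangle inequality give $\eta_i\le8M\sqrt{c/(\delta^3N)}$. Hence $\varepsilon_r\le8M^2\sqrt{216M^3c/N}$.

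**Step 5: Conclusion.** After edit $r+1$, the path coordinate at depth $\ell_r$ shows a 1 only to client $\kappa(r)$. Each other coordinate at that address independently shows the same pattern with probability $1/4$. Given the tables and the earlier path, $j_{\ell_r}$ is uniform among the coordinates with this pattern. A guess succeeds with probability at most
$$\mathbb E\,\frac1{1+\mathrm{Bin}(q-1,1/4)}\le\frac4q\le\frac12.$$
Finding the path therefore requires $\varepsilon_r\ge0.1$. ∎

### A.6 From tables to CART under outcome shift

*Proof of Theorem 4.1.* Take $h=\lceil2\log_q\Gamma\rceil$. We turn arbitrary tables into distributions on which CART follows the largest entry of $\bar Z=K^{-1}\sum_kZ_k$ at each address.

**Step 1: Features.** Identify $[q]$ with a subset of $\mathbb G=\mathbb F_2^{\lceil\log_2q\rceil}$, and let $\mathbb V=\mathbb F_2^{2M}\times\mathbb G^{h+1}$. Index the basis of the first factor as $\mathbf b_{t,\sigma}$, with *level* $0\le t<M$ and $\sigma=\pm1$.

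Let $v(t,\sigma,g)$ have first component $\mathbf b_{t,\sigma}$, the entry $g\in\mathbb G$ in slot $t\bmod(h+1)$, and zero in the other slots. Draw $\omega$ uniformly from $\mathbb V$ and write $\chi_v=(-1)^{\langle v,\omega\rangle}$. The features are the $d_0\le4qM$ characters $\chi_{v(t,\sigma,g)}$.

For a path, put $s_0=1$, put $j_u=0$ for $u<0$, and let
$$v_t=v(t,s_t,j_t+j_{t-h-1}).$$
The node of the path at depth $t$ is the cell $\{\chi_{v_u}=s_{u+1}\text{ for all }u<t\}$, which has probability $2^{-t}$. Rule (i) lists there the $q$ features indexed by $v(t,s_t,j+j_{t-h-1})$, $j\in[q]$.

Within each slot, the sum $v_0+\dots+v_t$ telescopes. It records exactly the signs and the choices $j_{\max(0,t-h)},\dots,j_t$. It is therefore an injective function $z(e)$ of the coordinate $e=(a_t,j_t)$.

**Step 2: Labels.** Let $L_t=4M2^t$ and define
$$f_k=2\sum_{t,\sigma,g}\chi_{v(t,\sigma,g)}+\sum_{e\in\mathcal E}s_0\cdots s_t\,(L_t+Z_{k,e})\,\chi_{z(e)},$$
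where, in the second sum, $t$ and the signs are those of $e$. This is a function of the features.

Since $|\mathcal E|\le2^Mq^{h+1}$ and $\Gamma\ge\max(2^M,q)$, we have $|f_k|\le F:=\Gamma^C$. Client $k$ draws labels in $\{\pm1\}$ with conditional mean $f_k/F$. This needs no communication and satisfies Assumption 2.2.

**Step 3: Population gains.** Let $f=K^{-1}\sum_kf_k$, and let $\hat f$ denote its Fourier coefficients. Consider the node at depth $t$. The features $\chi_{v_u}$, $u<t$, are constant there. Every other feature $\chi_v$ is balanced, because $v$ lies outside the span of the $v_u$. Its covariance with $f$ in the node is
$$\sum_{U\subseteq\{0,\dots,t-1\}}\Big(\prod_{u\in U}s_{u+1}\Big)\,\hat f\Big(v+\sum_{u\in U}v_u\Big).$$

A term in the first sum defining $f$ has exactly one basis vector in its first component. A term in the second sum has exactly one at each level up to its depth, and no others. For $v=v(t',\sigma,g)$ this leaves three cases.

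- If $t'>t$, level $t$ is missing from the first component. Only $U=\varnothing$ contributes, and the covariance is 2.
- If $t'<t$, at most $M$ sets $U$ give a term of the first sum. For each depth $t''<t$, at most one set gives a term of the second sum. The absolute covariance is at most $2M+\sum_{t''<t}(L_{t''}+1)\le L_t-1$.
- If $t'=t$, the first sum contributes 2, and the second can contribute only through $U=\{0,\dots,t-1\}$. For the $j$-th feature listed by rule (i), the covariance is $L_t+2+\bar Z_{(a_t,j)}\ge L_t+1$. For any other feature it is 2 or $2-L_t-\bar Z_e$ for some $e$, so its absolute value is at most $L_t-1$.

Suppose that $j_t$ uniquely maximizes $\bar Z_{(a_t,j)}$. The margin is then at least $1/K$. By (1), $\chi_{v_t}$ has the largest population gain among all features, with a gap of at least $1/(2KF^2)$.

**Step 4: Sampling.** Near their population values, the gains are $O(2^M)$-Lipschitz functions of the joint frequencies of the node, feature and label. Apply Hoeffding's inequality to the sample, and then conditionally to the bootstrap. With probability at least $0.99$, all these frequencies along the path have error $O(\sqrt{\log(d_0M)/n})$. For $m\ge(K\Gamma)^C$, this preserves the best feature at each node of the path where the maximizer is unique.

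For Breiman's rule, fill the $d$ columns with copies of the $d_0$ features, using each at least $d/(2d_0)$ times. A node misses all copies of its best feature with probability at most $e^{-p/(8qM)}\le1/(100M)$. The distributions do not depend on the feature draws.

**Step 5: Conclusion.** Suppose that, with probability at least $0.99$, the hidden path follows unique maximizers through depth $\ell_r$. The clients can generate their samples and run a correct tree protocol. Following the signs in its output recovers $j_0,\dots,j_{\ell_r}$ with probability at least $2/3-0.03>0.6$.

If $K\ge512M^2\ln(200qM)$, use Proposition A.2 with $\rho^2=8\ln(200qM)/K$. Then $\rho\le1/(8M)$. By Hoeffding's inequality, with probability at least $0.99$ all $qM$ entries of $\bar Z$ at the path addresses are within less than $\rho/2$ of their means. The cost is therefore at least $K\Gamma/(CM^6\log(qM))$.

For smaller $K$, use Proposition A.4 and give the other clients zero tables. Client 1 can simulate them. The cost is at least $\Gamma/(CM^7)$, which implies the stated bound. ∎

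### A.7 Homogeneous clients

*Proof of Theorem 4.2.* Take $h=M$, so that addresses are nodes. The features of the fresh-feature rule are then indexed by $\mathcal E$, and $K|\mathcal E|\le e^\Lambda$. Set
$$\theta_t=C_1\sqrt{2^t\Lambda/n},\qquad\rho=C_2\sqrt{\Lambda^3/K}.$$
We choose $C_1$, then $C_2$, then the constant in the theorem, each sufficiently large. In particular, $\sum_{t<M}\theta_t\le1/2$ and $\rho\le1/(8M)$.

**Step 1: The common distribution.** Given pointers $w$, define $P_w$ as follows. Draw a uniform label $Y$ and generate the features in order of depth. If the record lies in the depth-$t$ node $\nu$ and $j=w(\nu)$, then $x_{(\nu,j)}$ has conditional mean $\theta_tY$. Otherwise it is an independent uniform sign.

Given either label, each depth-$t$ node has probability between $2^{-t-1}$ and $2^{-t+1}$. Hence $\operatorname{Var}(Y\mid\nu)\ge1/2$. Within $\nu$, candidate $w(\nu)$ has covariance at least $\theta_t/2$ with $Y$, and all other candidates have covariance zero. All candidates have variance at least $3/4$.

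Apply Bernstein's inequality to the sample and then to the bootstrap, noting that $n2^{-t}\ge K$. With probability at least $0.99$, all candidates' covariances and variances along the path have errors $O(\sqrt{2^t\Lambda/n})$. For large $C_1$, equation (1) shows that the centralized tree follows $w$ along the path.

**Step 2: Simulating the samples.** Each client turns its table from Appendix A.4 into a sample, using a mixture kernel like those of Ma and Wu (2015). It first draws $m$ labels and then fills the columns in order of depth.

Consider $e=(\nu,j)$ at depth $t$, and suppose that $m_\nu$ local records lie in $\nu$. The other records receive uniform signs. For the records in $\nu$, the vector $\xi$ of products $x_eY$ should have one of two laws. These are the uniform law $U_0$ when $j\ne w(\nu)$, and the product law $U_1$ with means $\theta_t$ when $j=w(\nu)$.

Let $g=U_1/U_0-1$. Clip $g$ to $[-\rho/2,\rho/2]$ and subtract the $U_0$-mean of the result, obtaining $\tilde g$ with $|\tilde g|\le\rho$. The client draws $\xi$ with density
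$$1+Z_{k,e}\,\tilde g/\rho$$
with respect to $U_0$. Averaging over $Z_{k,e}$ gives exactly $U_0$ when $j\ne w(\nu)$. When $j=w(\nu)$, it gives $(1+\tilde g)U_0$. This law is within distance $U_0(\mathcal B)+U_1(\mathcal B)$ of $U_1$, where $\mathcal B=\{|g|>\rho/2\}$.

**Step 3: Simulation error.** Under $P_w$, Chernoff's bound and $m\ge2^M$ show that $m_\nu=O(\Lambda m2^{-t})$ for all nodes and clients, with probability at least $0.99$. On this event,
$$m_\nu\theta_t^2\le\tau:=O(C_1^2\Lambda^2/K),\qquad\tau\le\rho/16.$$

Now $\ln(1+g)$ differs from $\theta_t\sum_i\xi_i$ by at most $\tau$. Under either law, the latter has mean in $[0,\tau]$. On $\mathcal B$ we have $|\ln(1+g)|>\rho/4$, so $\theta_t\sum_i\xi_i$ deviates from its mean by more than $\rho/8$. For large $C_2$, Hoeffding's inequality gives
$$U_0(\mathcal B)+U_1(\mathcal B)\le4e^{-\rho^2/(128\tau)}\le e^{-\Lambda}/100.$$

Each $Z_{k,e}$ is used only once, so we can couple the columns successively. Given $w$, the simulated data are within distance $0.02$ of $n$ i.i.d. records from $P_w$.

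A correct tree protocol therefore finds the path with probability at least $2/3-0.03$. Proposition A.2 gives a cost of at least $N/(Cr^4M^2\rho^2)$. Since $r\le M\le\Lambda$, the theorem follows. ∎

### A.8 The number of rounds

*Proof of Corollary 4.3.* The upper bound is Theorem 3.1(b). For the lower bound we may assume $r\le M$, since $\lambda\ln(1+M/\lambda)\le M$.

We have $\Gamma_r(q)\le(2q)^M$ and $\log n=O(qM)$. Theorem 4.1 therefore applies and gives $\Gamma_r(q)\le2^{M+x}$ with $x=O(\lambda+\log M)$. Proposition 3.2 then gives $\beta^{-r}\ge1+M/x$, so
$$r\ge\frac{\ln(1+M/x)}{\ln(1+1/\lambda)}\ge\lambda\ln(1+M/x).$$
If $\lambda\ge\log_2M$, then $x=O(\lambda)$. Otherwise $x=O(\sqrt M)$, and $\ln(1+M/x)=\Omega(\ln(1+M))$. In both cases, $r=\Omega(\lambda\log(1+M/\lambda))$.

For Breiman's rule with $p=q\ge CM^2$, apply Theorem 4.1(ii) with $q'=\lfloor q/(8M\ln(100M))\rfloor$. Since $q'\ge\max(8,q^{1/3})$, this changes $\lambda$ by at most a constant factor. ∎
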